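# Hidden confounders in the functional convolution model

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions le Modèle Fonctionnel de Convolution $Y=\theta*X+\epsilon$ lorsque le bruit dépend de la covariable, sans instrument disponible. La covariable est à support dans $[0,T]$ et de régularité finie, comme un pont brownien, et la sortie est observée en entier. Une condition de type Denjoy–Carleman sur la covariance croisée de $\epsilon$ et $X$ caractérise l'identifiabilité de $\theta$. Pour $r$ facteurs de confusion cachés et $\theta$ dans une boule de Sobolev de fonctions à support dans $[0,A]$, nous déterminons le risque minimax à des facteurs logarithmiques près.

**Mots-clés.** Données fonctionnelles ; Modèle de convolution ; Facteurs de confusion ; Risque minimax.

**Abstract.** We study the Functional Convolution Model $Y(t)=\int_0^t\theta(s)X(t-s)ds+\epsilon(t)$ when the noise depends on the covariate and no instrument is available. The covariate is supported in $[0,T]$ and has a finite order of smoothness, like a Brownian bridge, and the whole output is observed. Suppose that the singular values of the cross-covariance of $\epsilon$ and $X$ are $O(\delta_k)$, with $\delta_k\in(0,1]$ nonincreasing. Then $\theta$ is identifiable if and only if $\sum k^{-2}\log(1/\delta_k)=\infty$.

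We then let the dependence come from $r$ hidden confounders, with $\theta$ in a Sobolev ball of functions supported in $[0,A]$. We determine the minimax $L^2$ risk from $n$ curves up to logarithmic factors. A fixed number of confounders leaves the rate unchanged. The risk decays polynomially in $n$ exactly when $\limsup r/\log n<1/(4\log\Lambda)$, where $\Lambda=\cot\frac{\pi T}{4(A+T)}$. The main tool is a lower bound, with the optimal exponential rate, on the leading singular values of convolution matrices.

**Keywords.** Functional data; Convolution model; Hidden confounding; Minimax risk; Potential theory.

## 1 Introduction

Functional data are often observational, so unrecorded features of an individual may act on both its input curve and its output curve. We consider this situation in the Functional Convolution Model (FCVM)

$$Y(t)=\int_0^t\theta(s)X(t-s)\,ds+\epsilon(t),\qquad t\ge0.\tag{1}$$

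Manrique, Crambes and Hilgert [n.d.] estimate $\theta$ by ridge regression at each frequency, and prove consistency when $\epsilon$ is independent of $X$. They have in view the effect of the environment on leaf elongation, where omitted variables are hard to rule out. Without independence, their estimator has the asymptotic bias $\mathbb E[\mathcal F\epsilon\,\overline{\mathcal FX}]/\mathbb E|\mathcal FX|^2$ in the frequency domain.

In this paper we ask how much dependence between $\epsilon$ and $X$ the model can tolerate. To our knowledge this question has not been studied. Hooker [2013] gives conditions on the covariates for identifiability by least squares in the model of Asencio et al. [2014]. Minimax results for Laplace and multichannel deconvolution (e.g. Abramovich et al. [2013], Pensky and Sapatinas [2010]) use exogenous noise. Florens and Van Bellegem [2015] treat endogenous functional covariates by means of instruments.

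The closest work is on panel regression with interactive fixed effects (Bai [2009], Moon and Weidner [2015], and, for infinitely many factors, Freeman and Weidner [2023]). There the parameter is finite dimensional, and a non-collinearity condition is *assumed*, which keeps combinations of the regressors away from low-rank matrices. Schur and Peters [2024] estimate a finite-dimensional effect between time series when the confounder is sparse in a known basis. Here the parameter is a function and the time profiles of the confounders are unknown. The non-collinearity is *proved*, with its exact exponential rate.

The main idea is that a nonzero causal convolution cannot be too close to an operator of low rank. For kernels supported in $[0,A]$, the closest ones are, up to polynomial factors, truncations of the Chebyshev window of Dolph [1946]. The associated constant is familiar from Fourier extension (Adcock et al. [2014]), and Barnett [2022] uses windows to exhibit small singular values of Fourier submatrices. The difficult direction is to show that no other kernel does better. We obtain it from weighted potential theory.

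Section 2 gives the hypotheses and the estimator, Section 3 the results, and Section 4 the proofs.

## 2 Model and Estimator

### 2.1 Notations

Functions are complex valued unless stated otherwise, and *causal* means zero for $t<0$. We write $\langle f,g\rangle=\int f\bar g$ and $\|f\|$ for the $L^2$ norm. We put $\mathcal Ff(\xi)=\int f(t)e^{-i\xi t}dt$, $\beta=\mathcal F\theta$ and $\|f\|_{H^\alpha}^2=\frac1{2\pi}\int(1+\xi^2)^\alpha|\mathcal Ff|^2$.

The singular values of a compact operator are $s_1\ge s_2\ge\cdots$. They satisfy

$$s_{i+j+1}(P+Q)\le s_{i+1}(P)+s_{j+1}(Q),\qquad i,j\ge0.\tag{2}$$

The operator $K_h:L^2[0,T]\to L^2(\mathbb R)$ is $f\mapsto h*f$. For a random function $U$, let $D_Ug=\mathbb E[\langle g,X\rangle U]$ be its cross-covariance with $X$, and let $\Gamma=D_X$.

The unit circle is $\mathbb T$, with normalized arc length $\sigma$. We identify $c\in\mathbb C^{m+1}$ with the polynomial $c(z)=\sum_{l=0}^mc_lz^l$. The $(N+m)\times N$ matrix $\mathsf M_N(c)=(c_{l-j})$ represents multiplication by $c$ on polynomials of degree less than $N$. Finally,

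$$\Lambda:=\cot\frac{\pi T}{4(A+T)}>1.$$

### 2.2 General Hypotheses of the Confounded FCVM

The law of $X$ is fixed. For some $\nu>0$ and $C_X<\infty$, we assume throughout:

**(H1)** $X$ is centered, vanishes outside $[0,T]$, $\mathbb E\|X\|^4<\infty$, and $\mathbb E|\langle X,g\rangle|^4\le C_X(\mathbb E|\langle X,g\rangle|^2)^2$ for all $g\in L^2$.

**(H2)** $|\langle f,g\rangle|^2\le C_X\|f\|_{H^\nu}^2\,\mathbb E|\langle X,g\rangle|^2$ for all $f\in C_c^\infty(0,T)$ and $g\in L^2$.

**(H3)** $\mathbb E|\mathcal FX(\xi)|^2\le C_X(1+|\xi|)^{-2\nu}$ for all $\xi$.

Together, (H2) and (H3) say that $X$ has smoothing order $\nu$. Hypothesis (H3) is used only for lower bounds on the risk. Brownian motion $W$ on $[0,T]$ and its bridge satisfy all three with $\nu=1$. Indeed, (H2) follows from $f=\mathbb E[X\int f'dW]$, and (H3) from integration by parts.

Fix $A,\alpha>0$. The **model with $r$ hidden confounders** consists of the laws of $(X,Y)$ given by (1) with:

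**(C1)** $\theta$ vanishes outside $[0,A]$ and $\|\theta\|_{H^\alpha}\le1$.

**(C2)** $\epsilon=\zeta+e$, where $e$ is causal, centered and independent of $X$, with $\mathbb E\|e\|^2\le1$.

**(C3)** $\zeta$ takes its values in an unknown nonrandom space of causal $L^2$ functions, of dimension at most $r$.

The size of $\zeta$ and its dependence on $(X,e)$ are arbitrary. For an i.i.d. sample $(X_i,Y_i)_{i\le n}$, let $\mathcal R_{n,r}=\inf_{\hat\theta}\sup\mathbb E\|\hat\theta-\theta\|^2$ be the minimax risk over this model. When $X$ is real, $\mathcal R^{\mathbb R}_{n,r}$ is the same quantity with $\theta,\zeta,e$ restricted to be real.

### 2.3 Rank-Profiled Deconvolution Estimator (RPDE)

For $f\in L^2[0,T]$, let $a(f)\in\mathbb C^n$ minimize the ridge criterion

$$Q_f(a)=\Big\|f-\sum_ia_iX_i\Big\|^2+\sum_i|a_i|^2,$$

and put $\hat Kf=\sum_ia_i(f)Y_i$.

Fix a probability density $\phi\in C_c^\infty(0,1)$ with $|\mathcal F\phi(x)|\le Ce^{-\sqrt{|x|}}$. An infinite convolution of uniform densities with widths proportional to $j^{-3/2}$ will do. The integer translates of $\psi=1_{[-1,0]}*\phi$ form a partition of unity. Set $N=(2r+1)^2$, $\Delta=T/N$ and $m=\lceil A/\Delta\rceil+1$. For $0\le j<N$ and $0\le l<N+m$, define

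$$f_{j,\xi}(t)=\Delta^{-1}e^{i\xi t}\phi(t/\Delta-j),\qquad g_{l,\xi}(t)=e^{i\xi t}\psi(t/\Delta-l),\qquad \mathsf S_{lj}(\xi)=\langle\hat Kf_{j,\xi},g_{l,\xi}\rangle.$$

As in the interactive fixed effects literature, we profile out a low-rank component:

$$\hat c(\xi)\in\arg\min_{c\in\mathbb C^{m+1}}s_{r+1}\big(\mathsf S(\xi)-\mathsf M_N(c)\big).\tag{3}$$

The criterion is continuous, and it is coercive because $\mathsf M_N(c)$ is injective for $c\ne0$. Hence a measurable minimizer exists. For a cut-off $B\ge1$, the RPDE is

$$\hat\beta(\xi):=\sum_l\hat c_l(\xi),\qquad\hat\theta:=\mathcal F^{-1}\big(1_{[-B,B]}\hat\beta\big).\tag{4}$$

## 3 Identifiability and Minimax Risk

The first theorem allows infinitely many confounders, and assumes neither smoothness nor bounded support for $\theta$.

**Theorem 1** *Assume (H1)–(H2), and let $(\delta_k)_{k\ge1}\subset(0,1]$ be nonincreasing. Call $(\theta,\epsilon)$ admissible if both are causal, $\theta\in L^2$, $\mathbb E\|\epsilon\|^2<\infty$ and $s_k(D_\epsilon)=O(\delta_k)$. The law of $(X,Y)$ determines $\theta$ in the class of admissible pairs if and only if*

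$$\sum_{k\ge1}\frac{\log(1/\delta_k)}{k^2}=\infty.\tag{5}$$

Condition (5) holds for $\delta_k=e^{-k/\log(k+2)}$, and fails for $\delta_k=e^{-k^a}$ with $0<a<1$. Since $D_\epsilon D_\epsilon^*\le\|\Gamma\|\operatorname{Cov}(\epsilon)$, it covers every noise whose covariance eigenvalues decay geometrically, whatever its eigenfunctions and its dependence on $X$.

Our main result gives the cost of each confounder.

**Theorem 2** *Assume (H1)–(H3). For $n\ge3$ and $r\ge0$, put $\ell=1+\min(r,\log n)$ and*

$$\rho=\min\Big\{1,\Big(\frac{\Lambda^{4r}}n\Big)^{\frac\alpha{\alpha+\nu}}\Big\},\qquad\rho'=\min\Big\{1,\Big(\frac{\Lambda^{2r}}n\Big)^{\frac\alpha{\alpha+\nu}}+\frac{\Lambda^{4r}}n\Big\}.$$

*There is a constant $C$, independent of $n$ and $r$, such that in the model (C1)–(C3):*

*(i) $C^{-1}\ell^{-C}\rho\le\mathcal R_{n,r}\le C\ell^C\rho$.*

*(ii) If $X$ is real, $C^{-1}\ell^{-C}\rho'\le\mathcal R^{\mathbb R}_{n,r}\le C(\log n)^C\rho'$.*

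*When $\Lambda^{4r}\le n$, the RPDE with $B=(n\Lambda^{-4r})^{1/(2\alpha+2\nu)}$ attains the upper bound in (i).*

Since $\mathcal R^{\mathbb R}_{n,r}\le\mathcal R_{n,r}$, two consequences hold for both real and complex curves.

- For every fixed $r$, the risk has the exact order $n^{-\alpha/(\alpha+\nu)}$ of the unconfounded model.
- For $r=r_n$, the risk is $O(n^{-c})$ for some $c>0$ if and only if $\limsup r_n/\log n<1/(4\log\Lambda)$.

The simulations of Manrique et al. use Brownian bridge inputs and $A=T=1/2$. There $\Lambda=1+\sqrt2$, and the threshold is about $0.284\log n$ confounders.

The upper bounds rest on the following deterministic inequality.

**Theorem 3** *For every $b\ge1$ there is $C_b$ such that, if $k\ge0$, $N\ge(k+1)^2$ and $1/b\le m/N\le b$, then every $c\in\mathbb C^{m+1}$ satisfies*

$$s_{k+1}(\mathsf M_N(c))\ge\frac1{C_bN^4}\,\tan^k\!\Big(\frac{\pi N}{4(N+m)}\Big)\,\max_{\mathbb T}|c|.$$

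The tangent cannot be multiplied by a constant larger than one, since Section 4.3 would then contradict the lower bound in Theorem 2(i).

## 4 Proofs

We use four classical results.

**(P1)** If $h\in L^2$ is causal and nonzero, then $\int\log^-|\mathcal Fh(\xi)|\,(1+\xi^2)^{-1}d\xi<\infty$ (Paley–Wiener; see Koosis [1988]).

**(P2)** If $\omega\ge0$ is nondecreasing on $[0,\infty)$ and $\int_1^\infty\omega(x)x^{-2}dx<\infty$, there is a nonzero real $h\in L^2$, supported in $[0,1]$, with $|\mathcal Fh(\xi)|\le e^{-\omega(|\xi|)}$ (Ingham–Levinson; see Koosis [1988, Ch. IV]).

**(P3)** The $N\times N$ Toeplitz determinant of an integrable symbol $w\ge0$ is at least $\exp(N\int\log w\,d\sigma)$ (Grenander and Szegő [1958]).

**(P4)** For real $V\in C(\mathbb T)$ and $N>0$, there are a positive measure $\mu$ on $\mathbb T$ of mass $N$ and a constant $\gamma$ with the following properties. The potential $U(z)=\int\log|z-w|\,d\mu(w)$ is continuous on $\mathbb C$, and $U+V\le\gamma$ on $\mathbb T$, with equality on $\operatorname{supp}\mu$ (Saff and Totik [1997, Theorem I.1.3 and Sections I.4–I.5]).

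### 4.1 Proof of Theorem 1

*Sufficiency.* Suppose that admissible pairs $(\theta,\epsilon)$ and $(\theta',\epsilon')$ give the same law, with $h=\theta-\theta'\ne0$. We show that (5) fails. Since $D_Y=K_\theta\Gamma+D_\epsilon$, we have $K_h\Gamma=D_{\epsilon'}-D_\epsilon$. By (2),

$$s_{2k}(K_h\Gamma)=O(\delta_k).\tag{6}$$

In this proof take $N=2k$ and $\Delta=T/N$. Let $J:\mathbb C^N\to L^2[0,T]$ be the isometry whose columns are the normalized functions $\phi(\cdot/\Delta-j)$, $0\le j<N$. The function $\mathcal F\phi$ has no zero in $[-\pi,\pi]$, because $\int\phi(t)\cos(x(t-\frac12))dt>0$ there. Plancherel's theorem gives

$$\|K_hJa\|^2\ge C^{-1}\int_{-\pi}^\pi|\mathcal Fh(x/\Delta)|^2\Big|\sum_ja_je^{-ijx}\Big|^2dx.$$

Put $I_k=\int_{|\xi|\le2\pi k/T}\log^-|\mathcal Fh|$. By (P3),

$$\|K_h\|^k\,s_k(K_hJ)^k\ge\prod_{j\le2k}s_j(K_hJ)\ge e^{-Ck-CI_k}.$$

Next, $\|Ja\|_{H^\nu}\le CN^\nu|a|$, by disjointness of the supports for integer orders and by interpolation in general. So (H2) gives $JJ^*\le CN^{2\nu}\Gamma$, and

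$$s_k(K_hJ)^2\le CN^{2\nu}s_k(K_h\Gamma K_h^*)\le CN^{2\nu}\|K_h\|\,s_k(K_h\Gamma).$$

Therefore $\log(1/s_k(K_h\Gamma))\le C\log(2k)+CI_k/k$. By Fubini's theorem and (P1), $\sum_kI_k/k^3<\infty$. With (6), this shows that the series in (5) converges.

*Necessity.* Suppose that the series converges. Put $L=T+1$, and apply (P2) with $\omega(x)=\log(1/\delta_{\lceil Lx/\pi\rceil+1})$. The resulting $K_h$ is a restriction of circular convolution by $h$ on $L^2[0,L]$. The singular values of the latter are $|\mathcal Fh(2\pi j/L)|\le\delta_{2|j|+1}$, $j\in\mathbb Z$. Hence $s_k(K_h)\le\delta_k$. If $(\theta,e)$ is admissible and $e$ is independent of $X$, then $(\theta+h,\,e-h*X)$ is admissible too, and it gives the same $Y$. ∎

### 4.2 Proof of Theorem 3

We start with an inequality for Green functions. The use of an auxiliary harmonic function follows the proofs of sharp inequalities for conjugate functions by Pichorides [1972] and Davis [1974].

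**Lemma 1** *Let $E\subset\mathbb T$ be a nonempty finite union of closed arcs of positive length, and let $z_0\in\mathbb T\setminus E$. Let $G$ be the Green function of $\hat{\mathbb C}\setminus E$ with pole $z_0$, extended by zero on $E$. For every $\lambda>0$,*

$$\int\min(G,\lambda)\,d\sigma\ge\Psi\Big(\int G\,d\sigma\Big),\qquad\text{where }\ \Psi(x):=\frac1\pi\int_{\lambda-x}^{\lambda+x}\arctan(\sinh t)\,dt.$$

*Proof.* Let $\omega$ be the harmonic measure of $\hat{\mathbb C}\setminus E$ at $z_0$. Then

$$G(z)=g+\int\log\Big|\frac{z-w}{z-z_0}\Big|\,d\omega(w),\qquad g=G(0)=\int G\,d\sigma.$$

For $w\in E$, the map $z\mapsto(z-w)/(z-z_0)$ sends the unit disc onto a half-plane whose boundary contains $0$. Its argument thus ranges over an open interval of length $\pi$. Averaging over $w$, we find an analytic function $\Phi$ in the disc with $\operatorname{Re}\Phi=G>0$ and $|\operatorname{Im}\Phi|<\pi/2$.

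Extend $\Psi$ to the strip $|y|<\pi/2$ by

$$\Psi(x+iy)=\frac1\pi\int_{\lambda-x}^{\lambda+x}\arctan\Big(\frac{\sinh t}{\cos y}\Big)dt.$$

The integrand is the real part of the analytic function $2\arctan(e^{t+iy})-\pi/2$. If $F$ is a primitive of that function, then $\pi\Psi(w)=\operatorname{Re}[F(\lambda+w)-F(\lambda-\bar w)]$, so $\Psi$ is harmonic.

For $x\ge0$, oddness in $t$ reduces the range of integration to $[|\lambda-x|,\lambda+x]$, which has length $2\min(x,\lambda)$. Hence

$$\Psi(x)\le\Psi(x+iy)\le\min(x,\lambda).$$

For $R<1$, the mean value property gives $\Psi(g)\le\Psi(\Phi(0))\le\int\min(G(Rz),\lambda)\,d\sigma(z)$. Let $R\to1$. ∎

We now prove the theorem, with constants depending only on $b$. Put $d=N+m$ and $\lambda=\log\cot\frac{\pi N}{4d}$, so that $\arctan(\sinh\lambda)=\frac{\pi m}{2d}$. We may assume that $c\ne0$ and that $N$ is large. The finitely many remaining pairs $(N,m)$ follow from compactness and the injectivity of $\mathsf M_N(c)$.

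Let $|c|$ attain its maximum over $\mathbb T$ at $z_0$. Rescale $c$ so that

$$\log|c(z_0)|=\lambda k+C_0,\tag{7}$$

where $C_0>1$ is fixed below. It is enough to show that $s_{k+1}(\mathsf M_N(c))\ge C^{-1}d^{-4}$.

Apply (P4) with $V=\log^+|c|$, and define on the Riemann sphere

$$u=\gamma-U+N\log^+|z|,\qquad v=\log|c|-m\log^+|z|.$$

The function $u$ is continuous, with Riesz measure $N\sigma-\mu$. The function $v$ is subharmonic off $\mathbb T$, and its Riesz measure is at least $-m\sigma$. On $\mathbb T$ we have $u\ge\max(v,0)$, and the maximum principle extends this to the sphere. Let $O=\{z\in\mathbb T:u(z)>0\}$.

**Step 1: $\mu(O)>k$.** Suppose instead that $\mu(O)\le k<N$. The compact set $\mathbb T\setminus O$ is then nonempty. Cover it by a finite union $E$ of closed arcs of positive length on which $u\le1$. By (7), $z_0\notin E$.

Take $G$ and $\omega$ as in Lemma 1, and put $g=\int G\,d\sigma$ and $g_\lambda=\int\min(G,\lambda)\,d\sigma$. The domain $\{G>\lambda\}$ has Green function $G-\lambda$. Let $\omega'$ be its harmonic measure at $z_0$. The Poisson–Jensen formula gives

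$$v(z_0)\le\int v\,d\omega'+m(g-g_\lambda),$$

$$\int u\,d\omega'=u(z_0)+\int(G-\lambda)_+\,d(N\sigma-\mu),\qquad\int u\,d\omega=u(z_0)+\int G\,d(N\sigma-\mu).$$

Subtract the last two identities. Since $u\le1$ on $E$ and $G=0$ on $\mathbb T\setminus O$,

$$0\le\int u\,d\omega'=\int u\,d\omega+\int\min(G,\lambda)\,d\mu-Ng_\lambda\le1+\lambda k-Ng_\lambda.\tag{8}$$

As $v\le u$, it follows that

$$v(z_0)\le1+\lambda k+mg-d\,g_\lambda.\tag{9}$$

On $[0,\infty)$ the function $\Psi$ is increasing, with $\Psi(0)=0$, $\Psi'(0)=m/d\ge1/(b+1)$ and $|\Psi''|\le1$. In particular $\Psi(x)\ge\frac mdx-x^2$. Lemma 1 and (8) give $\Psi(g)\le g_\lambda\le CN^{-1/2}$. For large $N$ this forces $g\le CN^{-1/2}$. Using Lemma 1 again,

$$mg-d\,g_\lambda\le mg-d\,\Psi(g)\le d\,g^2\le C_1,$$

where $C_1$ does not depend on $C_0$. With $C_0=C_1+2$, inequality (9) contradicts (7).

**Step 2: a subspace of dimension $k+1$.** We discretize $\mu$ at its quantiles, a standard device in weighted approximation. The measure $\mu$ has no atoms, since $U$ is finite. Let $q$ be its angular quantile function, extended by $q(t+N)=q(t)+2\pi$. It is strictly increasing. The map $t\mapsto e^{iq(t)}$ takes values in $\operatorname{supp}\mu$ and sends Lebesgue measure on any period to $\mu$.

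For $\tau\in[0,1)$, consider the distinct nodes $z_j=e^{iq(\tau+j)}$, $1\le j\le N$. The number of nodes in $O$ has average $\mu(O)>k$ over $\tau$. So we can fix $\tau$ and a set $\mathcal J$ of $k+1$ indices with $z_j\in O$ for $j\in\mathcal J$. At these nodes $V=u>0$, whence

$$|c(z_j)|\,e^{U(z_j)}=e^\gamma,\qquad j\in\mathcal J.\tag{10}$$

Let $P(z)=\prod_{j\le N}(z-z_j)$ and $P_j(z)=P(z)/(z-z_j)$. We claim that

$$|P_j(z_j)|\ge\tfrac12e^{U(z_j)},\qquad\max_{\mathbb T}|P_j|\le Cd^3e^\gamma.\tag{11}$$

For the first bound, let $F(t)=\log|z_j-e^{iq(\tau+j+t)}|$ on $(0,N)$. This function increases and then decreases, and it is at most $\log2$. Bound it by $\log2$ on the unit interval where it turns, and by its value at the endpoint nearer the turn on each other unit interval. This gives

$$U(z_j)=\int_0^NF\le\log2+\sum_{l=1}^{N-1}F(l)=\log2+\log|P_j(z_j)|.$$

For the second bound, let $|w|=1+1/d$. Then $\log|P(w)|$ is a unit-step Riemann sum for $U(w)=\int_0^N\log|w-e^{iq(t)}|\,dt$. The integrand has total variation at most $2\log(2d+1)$ over a period. Also $U(w)\le\gamma+N\log|w|\le\gamma+1$, because $u\ge0$. Thus $|P_j(w)|\le d(2d+1)^2e^{\gamma+1}$, and the maximum principle completes the proof of (11).

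The polynomials $P_j$, $j\in\mathcal J$, are linearly independent and have degree $N-1$. Let $p=\sum_{j\in\mathcal J}a_jP_j$ with $\max|a_j|=1$. By (11), $\|p\|_{L^2(\sigma)}\le C(k+1)d^3e^\gamma$. The product $cp$ has at most $d$ coefficients, and $p(z_j)=a_jP_j(z_j)$. So (10) and (11) give

$$\|cp\|_{L^2(\sigma)}\ge d^{-1/2}\max_{j\in\mathcal J}|c(z_j)p(z_j)|\ge\tfrac12d^{-1/2}e^\gamma.$$

Since $k+1\le\sqrt d$, the max–min principle yields $s_{k+1}(\mathsf M_N(c))\ge C^{-1}d^{-4}$. ∎

### 4.3 Upper bounds in Theorem 2

We write $x\lesssim y$ for $x\le C(r+1)^Cy$. If $\Lambda^{4r}>n$, then $\rho=\rho'=1$ and the zero estimator suffices. So assume $\Lambda^{4r}\le n$, which implies $r+1\le C\ell$.

**Decomposition of $\mathsf S(\xi)$.** Let $\chi(x)=\int\phi(y)\psi(x+y)dy$. It is supported in $(-2,1)$, and its integer translates sum to one. A change of variables gives

$$\langle\theta*f_{j,\xi},g_{l,\xi}\rangle=c_{l-j}(\xi),\qquad c_l(\xi):=\int\theta(t)e^{-i\xi t}\chi(t/\Delta-l)\,dt.$$

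Here $c_l(\xi)=0$ unless $0\le l\le m$, and $\sum_lc_l(\xi)=\beta(\xi)$. With the residual $R(f)=f-\sum_ia_i(f)X_i$, we obtain

$$\mathsf S(\xi)=\mathsf M_N(c(\xi))+\mathsf L(\xi)+\mathsf W(\xi),$$

$$\mathsf L_{lj}=\Big\langle\sum_ia_i(f_{j,\xi})\zeta_i,\,g_{l,\xi}\Big\rangle,\qquad\mathsf W_{lj}=\Big\langle\sum_ia_i(f_{j,\xi})e_i-\theta*R(f_{j,\xi}),\,g_{l,\xi}\Big\rangle.$$

By (C3), $\mathsf L(\xi)$ has rank at most $r$.

**Lemma 2** *For $B\ge1$, the Frobenius norm of $\mathsf W$ satisfies $\int_{-B}^B\mathbb E\|\mathsf W(\xi)\|_F^2\,d\xi\lesssim B^{2\nu}/n$.*

*Proof.* Let $f\in C_c^\infty(0,T)$. By (H2) and the Riesz representation theorem, there is $Z$ in the $L^2(\mathbb P)$-closure of $\{\langle g,X\rangle:g\in L^2\}$ with $\mathbb E[ZX]=f$ and $\mathbb E|Z|^2\le C_X\|f\|^2_{H^\nu}$. By (H1) and Fatou's lemma, $\mathbb E|Z|^4\le C_X(\mathbb E|Z|^2)^2$. Let $Z_i$ be the copy of $Z$ attached to $X_i$. The choice $a_i=Z_i/n$ shows that

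$$\mathbb E\min Q_f\le n^{-1}\mathbb E\big[|Z|^2(1+\|X\|^2)\big]\le C\|f\|_{H^\nu}^2/n.$$

For $f=f_{j,\xi}$ with $|\xi|\le B$, this is $\lesssim B^{2\nu}/n$.

The $e_i$ are centered, i.i.d. and independent of the $X_i$. Using this for the first term of $\mathsf W_{lj}$, and Cauchy–Schwarz for the second, we get

$$\mathbb E|\mathsf W_{lj}(\xi)|^2\lesssim\frac{B^{2\nu}}n\Big(\mathbb E|\langle e,g_{l,\xi}\rangle|^2+\int_0^T|\langle\theta(\cdot-t),g_{l,\xi}\rangle|^2dt\Big).$$

By Plancherel's theorem, $\sum_l\int_{\mathbb R}|\langle y,g_{l,\xi}\rangle|^2d\xi\le2\pi\|y\|^2$ for every $y\in L^2$. Summing over $l$ and $j$ and integrating in $\xi$ gives the result. ∎

**Complex curves.** By (2) and the definition (3),

$$s_{2r+1}\big(\mathsf M_N(\hat c(\xi)-c(\xi))\big)\le2s_{r+1}(\mathsf L+\mathsf W)\le2\|\mathsf W(\xi)\|_F.\tag{12}$$

We have $A/T\le m/N\le A/T+2/N$. So for $k\le2r$, the factor $\tan^k(\cdot)$ in Theorem 3 is at least $C^{-1}\Lambda^{-k}$. Taking $k=2r$ and evaluating the polynomial at $z=1$ gives

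$$|\hat\beta(\xi)-\beta(\xi)|\lesssim\Lambda^{2r}\|\mathsf W(\xi)\|_F.$$

Lemma 2 and (C1) now yield

$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\Lambda^{4r}B^{2\nu}/n+B^{-2\alpha}.$$

The stated choice of $B$ proves the upper bound in (i).

**Real curves.** Now $c(-\xi)=\overline{c(\xi)}$, and we use the two frequencies together. Form the $2\times2$ block matrix $\tilde{\mathsf S}(\xi)$ from the inputs $f_{j,\pm\xi}$ and the outputs $g_{l,\pm\xi}$. With $\tilde{\mathsf M}(c)=\operatorname{diag}(\mathsf M_N(c),\mathsf M_N(\bar c))$,

$$\tilde{\mathsf S}(\xi)=\tilde{\mathsf M}(c(\xi))+\tilde{\mathsf L}(\xi)+\tilde{\mathsf W}(\xi)+\mathsf O(\xi).$$

The confounding term $\tilde{\mathsf L}$ still has rank at most $r$. The error $\tilde{\mathsf W}$ satisfies Lemma 2, by the same proof. The matrix $\mathsf O$ consists of the off-diagonal entries $\langle\theta*f_{j,\mp\xi},g_{l,\pm\xi}\rangle$. Since $|\beta|\le\sqrt A$, each of these is bounded by

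$$C\Delta\int|\mathcal F\phi(\Delta(x+\xi))|\,|\mathcal F\phi(\Delta(x-\xi))|\,dx\le Ce^{-\sqrt{\Delta|\xi|}}.$$

Hence $\int_{|\xi|>B_0}\|\mathsf O\|_F^2\,d\xi\lesssim1/n$ for $B_0=1+\Delta^{-1}\log^2n$.

For $|\xi|\le B_0$, keep the definition (3). For $|\xi|>B_0$, let $\hat c(\xi)$ minimize $s_{r+1}(\tilde{\mathsf S}(\xi)-\tilde{\mathsf M}(c))$ instead. Each singular value of $\mathsf M_N(c)$ occurs twice in $\tilde{\mathsf M}(c)$, so $s_{2r+1}(\tilde{\mathsf M}(c))=s_{r+1}(\mathsf M_N(c))$. The argument for (12), followed by Theorem 3 with $k=r$, gives

$$|\hat\beta(\xi)-\beta(\xi)|\lesssim\Lambda^r\|\tilde{\mathsf W}(\xi)+\mathsf O(\xi)\|_F,\qquad|\xi|>B_0.$$

The estimator (4) therefore satisfies

$$\mathbb E\|\hat\theta-\theta\|^2\lesssim\Lambda^{4r}B_0^{2\nu}/n+\Lambda^{2r}B^{2\nu}/n+B^{-2\alpha}.$$

Take $B=(n\Lambda^{-2r})^{1/(2\alpha+2\nu)}$. Since $B_0\le C\log^4n$, this proves the upper bound in (ii). ∎

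### 4.4 Lower bounds in Theorem 2

The risks are nondecreasing in $r$, and $\rho=\rho'=1$ once $\Lambda^{4r}\ge n$. So we may assume $r\le\lceil\log n/(4\log\Lambda)\rceil$, and again $r+1\le C\ell$. Suppose first that $r\ge1$, and let $0\le k\le2r-1$.

**A convolution close to low rank.** Put $L=A+T$ and $\tau=A/(8(k+1))$. With $\mathrm{Ch}_k$ the Chebyshev polynomial of degree $k$, consider Dolph's window

$$p(t)=\mathrm{Ch}_k\Big(\frac{\cos(\pi(t-A/2)/L)}{\cos(\pi(A/2-\tau)/L)}\Big).$$

It is a combination of $k+1$ exponentials. Since $\cosh\log\Lambda=1/\cos\frac{\pi A}{2L}$ and $k\tau\le A/8$, its maximum modulus $p(A/2)$ lies between $C^{-1}\Lambda^k$ and $\Lambda^k$. Bernstein's inequality gives $|p^{(j)}|\le(\pi k/L)^jp(A/2)$ on $\mathbb R$.

On $[-T-\tau,\tau]\cup[A-\tau,L+\tau]$, the argument of $\mathrm{Ch}_k$ lies in $[-1,1]$. There Markov's inequality gives the much smaller bound $|p^{(j)}|\le C_j(k+1)^{2j}$.

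Choose smooth real cut-offs with $j$-th derivatives $O(\tau^{-j})$, as follows:

- $\chi_0$ is supported in $[0,A]$ and equals $1$ on $[\tau,A-\tau]$.
- $\chi_1$ is supported in $[-T-\tau,L+\tau]$ and equals $1$ on $[-T,L]$.

Put $h_0=p\chi_0$ and $q_0=p(\chi_1-\chi_0)$. The bounds above give

$$\Lambda^k\lesssim\|h_0\|\le\|h_0\|_{H^\alpha}\lesssim\Lambda^k,\qquad|\mathcal Fq_0(x)|\lesssim(1+|x|)^{-\nu-2}.\tag{13}$$

Let $h=\eta wh_0$ and $q=\eta wq_0$, where $\eta>0$ is an amplitude and $w$ is a modulation of frequency $\xi_0\ge0$. We use three choices.

- **(a)** For complex curves: $k=2r-1$ and $w(t)=e^{i\xi_0t}$.
- **(b)** For real curves: $k=r-1$, and $w(t)$ is $\cos\xi_0t$ or $\sin\xi_0t$, chosen so that $\|wh_0\|^2\ge\|h_0\|^2/2$.
- **(c)** For real curves: $k=2r-1$, $\xi_0=0$ and $w=1$.

In each case the translates of $wp$ span a space of dimension at most $2r$. Since $h+q=\eta wp$ on $[-T,L]$,

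$$h*X+1_{[0,L]}\,(q*X)=1_{[0,L]}\,\big((\eta wp)*X\big)=S_0+S_1.$$

Here $S_0$ and $S_1$ are linear functions of $X$, each with values in a fixed space of dimension at most $r$ of functions supported in $[0,L]$. They are real in cases (b) and (c).

For $r=0$, take instead $k=0$, $h_0=\chi_0$, $q_0=-h_0$ and $S_0=S_1=0$, with the same three modulations. Then (13) holds, and so does $h*X+1_{[0,L]}(q*X)=S_0+S_1$.

**Two hypotheses.** We compare $(\theta,\zeta)=(0,S_0)$ with $(\theta,\zeta)=(h,-S_1)$. The outputs are respectively

$$S_0+e\qquad\text{and}\qquad S_0+e-1_{[0,L]}\,(q*X).$$

The function $q*X$ is supported in $[-L,2L]$. On this interval, let

$$\tilde e(t)=(3L)^{-1/2}\sum_{j\in\mathbb Z}v_j\gamma_je^{ix_jt},\qquad x_j=\frac{2\pi j}{3L},\qquad v_j=\frac{c_0}{1+y_j},\qquad y_j=\big||x_j|-\xi_0\big|.$$

The $\gamma_j$ are independent standard complex Gaussian variables, independent of $X$. In the real case, take $\gamma_0$ real and $\gamma_{-j}=\bar\gamma_j$. Choose $c_0>0$ so that $\sum v_j^2\le1$ for every $\xi_0$. Then $e=1_{[0,L]}\tilde e$ satisfies (C2).

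The two samples are images of $(X_i,\tilde e_i)_i$ and $(X_i,\tilde e_i-q*X_i)_i$ under the same map. Their Kullback–Leibler divergence is therefore at most

$$\frac n{3L}\sum_jv_j^{-2}|\mathcal Fq(x_j)|^2\,\mathbb E|\mathcal FX(x_j)|^2\lesssim n\eta^2(1+\xi_0)^{-2\nu}.$$

Here we used (13), (H3) and $1+\xi_0\le(1+y_j)(1+|x_j|)$. Also $\|h\|_{H^\alpha}\lesssim\eta(1+\xi_0)^\alpha\Lambda^k$. Take

$$\eta=C^{-1}(r+1)^{-C}\min\big\{(1+\xi_0)^{-\alpha}\Lambda^{-k},\ (1+\xi_0)^\nu n^{-1/2}\big\}$$

with $C$ large. Then $h$ satisfies (C1) and the divergence is at most $1$. By the two-point bound (Tsybakov [2009, Theorem 2.2]), the minimax risk is at least a numerical constant times

$$\|h\|^2\gtrsim\min\big\{(1+\xi_0)^{-2\alpha},\ (1+\xi_0)^{2\nu}\Lambda^{2k}/n\big\}.$$

In cases (a) and (b), take $1+\xi_0=\max\{1,(n\Lambda^{-2k})^{1/(2\alpha+2\nu)}\}$. The right side becomes $\min\{1,(\Lambda^{2k}/n)^{\alpha/(\alpha+\nu)}\}$. In case (c) it is $\min\{1,\Lambda^{2k}/n\}$. Case (a) proves the lower bound in (i), and cases (b) and (c) together prove it in (ii). ∎

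## 5 Conclusions

For covariates satisfying (H1)–(H3), independence of the noise is not needed in the FCVM. Causality and time invariance identify $\theta$ under confounding precisely up to the threshold (5). For Sobolev kernels of bounded support, the exponential cost of $r$ confounders is governed by the single constant $\Lambda$, which depends only on the ratio $A/T$.

Three questions remain open. We have not determined the powers of $\ell$ and $\log n$ in Theorem 2. The RPDE needs $A$ and an upper bound on $r$, and its cut-off depends on $\alpha$ and $\nu$, so adaptation is still to be studied. Finally, problem (3) is not convex, and we make no claim about its computational cost.

## References

Abramovich, F., Pensky, M. and Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. *Electronic Journal of Statistics*, 7, 1094–1128.

Adcock, B., Huybrechs, D. and Martín-Vaquero, J. (2014). On the numerical stability of Fourier extensions. *Foundations of Computational Mathematics*, 14, 635–687.

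Asencio, M., Hooker, G. and Gao, H. O. (2014). Functional convolution models. *Statistical Modelling*, 14, 315–335.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica*, 77, 1229–1279.

Barnett, A. H. (2022). How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? *SIAM Review*, 64, 105–131.

Davis, B. (1974). On the weak type (1,1) inequality for conjugate functions. *Proceedings of the American Mathematical Society*, 44, 307–311.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proceedings of the IRE*, 34, 335–348.

Florens, J.-P. and Van Bellegem, S. (2015). Instrumental variable estimation in functional linear models. *Journal of Econometrics*, 186, 465–476.

Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. *Journal of Econometrics*, 237. arXiv:2109.11911.

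Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Hooker, G. (2013). On the identifiability of the functional convolution model. arXiv:1309.2178.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Manrique, T., Crambes, C. and Hilgert, N. (n.d.). Estimation in functional convolution model. INRA and Montpellier University.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica*, 83, 1543–1579.

Pensky, M. and Sapatinas, T. (2010). On convergence rates equivalency and sampling strategies in functional deconvolution models. *The Annals of Statistics*, 38, 1793–1844.

Pichorides, S. K. (1972). On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Mathematica*, 44, 165–179.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

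Schur, F. and Peters, J. (2024). DecoR: Deconfounding time series with robust regression. arXiv:2406.07005.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
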